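\documentclass[pmlr]{jmlr}
\usepackage{amsmath,amssymb}

\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\ones}{\boldsymbol{1}}
\newcommand{\Classes}{\mathcal{C}}
\newcommand{\Ball}{\mathcal{B}}

\title[Approximating Local Robustness Values]{Approximating Local Robustness Values beyond Naive Bayes Classifiers and Generative Forests: a Tight Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robustness value of a prediction is the size of the smallest perturbation of a classifier's local models that overturns it. For naive Bayes classifiers and generative forests, it can be computed efficiently. We determine how well it can be approximated for general classifiers with tractable inference. For $n$ parameters that are bounded away from zero, the best factor attainable in randomized polynomial time is $\Theta(n/\log n)$, assuming the randomized exponential time hypothesis. This holds for epsilon-contamination and total variation distance; for chi-squared divergence, the factor is squared. The lower bound applies to probabilistic circuits in which every weight is $1/2$. A factor $n^{1-\gamma}$ is NP-hard for every $\gamma>0$, even for naive Bayes classifiers with two hidden layers. The matching algorithm attains any sufficiently large factor $\rho$ in time $2^{O(n/\rho)}$, up to a polynomial, and only uses ordinary inference. Among algorithms of that kind, this trade-off is unconditionally optimal.
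\end{abstract}

\begin{keywords}
robustness quantification, probabilistic circuits, credal classification, hardness of approximation
\end{keywords}

\section{Introduction}
Imagine that a hospital lets a classifier handle its routine cases, and passes the most fragile predictions on to a doctor. One day, the classifier is replaced by a slightly richer model, which predicts just as quickly. Can the hospital still find out which predictions are fragile? It does not need exact numbers. Would it at least be possible to get their order of magnitude right?

Robustness Quantification (RQ) makes such questions precise. It attaches to a prediction the smallest perturbation size at which that prediction can change \citep{debock2014,correia2020,detavernier2025}. Recently, \citet{detavernier2026} showed that for the Naive Bayes Classifier (NBC) and for Generative Forests (GeFs), this \emph{robustness value} can be obtained from local optimizations. They solve these for $\varepsilon$-contamination, Total Variation (TV) distance and $\chi^2$-divergence, and suggest other model types as a next step.

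Exact methods are known to have limits. Inference with given credal sets is NP-hard in tree-shaped credal networks \citep{maua2014} and in sum-product networks \citep{maua2018}, and so is parameter tuning in polytrees \citep{kwisthout2008}. These results concern exact answers, and leave open whether the critical perturbation size can be found up to, say, a factor two. In the other direction, relaxations provide one-sided bounds \citep{wijk2022}, but no approximation factor for this size. It is not even clear that some factor should be attainable: for a related quantity in control theory, the real structured singular value, none is \citep{fu1997}. We are not aware of earlier upper or lower bounds on the approximation factor for robustness values of general tractable classifiers.

In this work, we provide both, and they match. We show that once GeFs are given product nodes and shared subtrees, no polynomial-time algorithm attains a factor $o(n/\log n)$, where $n$ is the number of parameters (Theorem~\ref{th:lower}). This assumes the randomized exponential time hypothesis. A factor $n^{1-\gamma}$ is NP-hard, also if we only want to order two instances (Corollary~\ref{cor:rank}), and also for NBCs with two hidden layers (Theorem~\ref{th:hnb}). We then show that a factor $O(n/\log n)$ is attainable for \emph{every} tractable classifier whose local probabilities are bounded away from zero (Theorem~\ref{th:upper}). The bounds extend to a trade-off between time and accuracy, which for black-box algorithms requires no complexity assumption (Theorem~\ref{th:blackbox}).

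\section{Tractable Classifiers: Setting and Notation}
A generative classifier is a mass function $p(c,\ff)$ over classes $c\in\Classes$ and discrete feature vectors $\ff$. Its prediction $\hat c$ for $\ff$ maximizes $p(c,\ff)$. We assume that $p$ is built from \emph{local models} $q_j$, which are strictly positive rational mass functions on finite sets $\Omega_j$. The number of parameters is $n:=\sum_j(|\Omega_j|-1)$. If we replace every $q_j$ by another mass function $q_j'$, we obtain a new joint mass function $p'$.

\begin{definition}
A classifier is \emph{\textbf{multi-affine}} if $p'(c,\ff)$ is affine in each $q_j'$ when the others are fixed. An \emph{\textbf{inference call}} takes $c$, $\ff$ and rational mass functions $q'_j$, and returns $p'(c,\ff)$. A family of multi-affine classifiers is \emph{\textbf{tractable}} if inference calls can be answered in polynomial time.
\end{definition}

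Bayesian networks of bounded treewidth are a first example, with one local model for each variable and each configuration of its parents.

Probabilistic Circuits (PCs) are a second. A PC is a rooted acyclic graph whose nodes represent distributions. A leaf is a fixed distribution of one variable. A product node multiplies children over disjoint sets of variables, and a sum node takes a weighted average of children over the same variables. The local models are the weight vectors of the sum nodes. Because two children of a product node have no common descendant, induction shows that PCs are multi-affine. One bottom-up pass answers an inference call.

Throughout, $\log$ has base two, and randomized algorithms must succeed with probability at least $2/3$. The \emph{randomized Exponential Time Hypothesis} (rETH) states that for some $\beta>0$, no randomized algorithm decides the satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{\beta m})$. By the sparsification lemma, it does not matter whether we count clauses or variables here \citep{ipz2001}.

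\section{Robustness Radius of a Prediction}
We use the three local perturbations of \citet{detavernier2026}. For a local model $q$ on $\Omega$ and $\tau\in[0,1]$, the ball $\Ball^\tau(q)$ consists of the mass functions $q'$ on $\Omega$ that satisfy the relevant condition below:
\begin{itemize}
\item \textbf{$\varepsilon$-contamination:} $q'(\omega)\ge(1-\tau)q(\omega)$ for all $\omega$;
\item \textbf{TV distance:} $\frac12\sum_\omega|q'(\omega)-q(\omega)|\le\tau$;
\item \textbf{$\chi^2$-divergence:} $\sum_\omega(q'(\omega)-q(\omega))^2/q(\omega)\le\tau^2$.
\end{itemize}
All of our theorems hold for each of these three choices.

\begin{definition}
The prediction $\hat c$ is \emph{\textbf{robust at $\tau$}} if $p'(\hat c,\ff)>p'(c,\ff)$ for all $c\ne\hat c$ and all choices $q_j'\in\Ball^\tau(q_j)$. The \emph{\textbf{robustness radius}} $R(\ff)$ is the infimum of the $\tau\in[0,1]$ at which it is not robust, or $1$ if there is no such $\tau$. A number $\tilde R$ \emph{\textbf{approximates it within $\rho$}} if $R(\ff)\le\tilde R\le\rho R(\ff)$.
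\end{definition}

In terms of the usual robustness values, $R$ is $r_\varepsilon$, $r_{\mathrm{TV}}$ or $\sqrt{r_{\chi^2}}$, capped at one. So for $r_{\chi^2}$ itself, all approximation factors must be squared. The next lemma allows us to treat the three cases together.

\begin{lemma}\label{lem:balls}
Let $q'$ be a mass function on $\Omega$. If $|q'-q|\le\tau q$ pointwise, then $q'\in\Ball^\tau(q)$. If $q'\in\Ball^\tau(q)$, then $|q'-q|\le\tau$ pointwise.
\end{lemma}
\begin{proof}
The first claim follows by substitution. For the second, an $\varepsilon$-contamination satisfies $q'-q=\tau(q''-q)$ for some mass function $q''$, the TV distance bounds the change in probability of any event, and in a $\chi^2$-ball we have $(q'-q)^2\le\tau^2q\le\tau^2$.
\end{proof}

Our lower bounds let many tiny perturbations cooperate to select one out of many alternatives. We call a subset of $\{0,1\}^\ell$ a \emph{code} if any two of its words differ in at least $\ell/4$ positions.

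\begin{lemma}\label{lem:code}
A code with at least $e^{\ell/8}$ words can be found in time $2^{O(\ell)}$. Furthermore, consider a word $h^*$ of any code and $\tau\in(0,1)$. Let $\theta_{j,y}$ be $(1+\tau)/2$ if $y=h_j^*$ and $(1-\tau)/2$ otherwise, and let $\lambda(h):=\prod_{j=1}^\ell\theta_{j,h_j}$. Then $\lambda(h)\le e^{-\tau\ell/2}\lambda(h^*)$ for all other words $h$ of the code.
\end{lemma}
\begin{proof}
We pick words greedily \citep{gilbert1952}. By Hoeffding's inequality, each of them rules out at most a fraction $e^{-\ell/8}$ of $\{0,1\}^\ell$, which proves the first claim. The second holds because each position where $h$ and $h^*$ differ contributes a factor $(1-\tau)/(1+\tau)\le e^{-2\tau}$.
\end{proof}

\section{Probabilistic Circuits}
A GeF is a tree of sum nodes on top of fixed leaves. General PCs add two things: product nodes, and nodes with several parents. Product nodes alone still allow for efficient credal classification \citep{maua2018}. Sharing alone is harmless too: the weights chosen at a node by the recursion of \citet{detavernier2026} do not depend on its parent, so that recursion remains exact. We now show what happens when both are present.

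Call a PC \emph{fair} if all its variables are binary, all its leaves are point masses $[X=x]$, and all its sum nodes have two children with weights $(1/2,1/2)$. Then $n$ is the number of sum nodes, and every one of them is perturbed. A \emph{coin} for a feature $F$ is a sum node with children $[F=1]$ and $[F=0]$. We write $\ones$ for the instance whose features all equal one.

\begin{theorem}\label{th:reduction}
There is an integer $A\geq1$ with the following property. Let $\varphi$ be a CNF formula with $m\ge2$ clauses, where $m$ is a power of two and each clause has one to three literals on distinct variables. Let $\rho\ge2$ be an integer. In time polynomial in $m$ and $\rho$, we can construct a fair PC with
\[
n\le A\,m\rho\,\max\{1,\log m/\log\rho\}
\]
such that $R(\ones)\ge1/4$ if $\varphi$ is unsatisfiable, and $R(\ones)\le1/(8\rho)$ if $\varphi$ is satisfiable.
\end{theorem}
\begin{proof}
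Let $b:=\lfloor\log\min\{\rho,m\}\rfloor$ and $d:=30\log m$, and let $\ell$ be the smallest multiple of $8b$ that is at least $528\rho\log m$. After adding unused variables, we divide the variables of $\varphi$ into $g:=\lceil3m/b\rceil$ blocks of size $b$. Lemma~\ref{lem:code} provides a code with $2^b$ words of length $8b$, and repeating each word gives a code of length $\ell$. We identify its words with the truth assignments of a block.

\emph{Construction.} By the \emph{mixture} of $2^k$ nodes, we mean a complete binary tree of new sum nodes, of depth $k$, with these nodes at the bottom.

For each block $i$ and position $j\le\ell$, introduce a feature $F_{i,j}$ and two coins $u_{i,j,0}$ and $u_{i,j,1}$ for it. We call these coins \emph{switches}. For each word $h$, let $L_{i,h}$ be the product node $\prod_ju_{i,j,h_j}$, and let $U_i$ be the mixture of all $L_{i,h}$.

For a clause $\kappa$, let $I_\kappa$ be the set of at most three blocks that contain its variables. For $i\in I_\kappa$, let $S_{\kappa,i}$ be the set of words that falsify all literals of $\kappa$ in block $i$. Its size is a power of two, so we can let $U_{\kappa,i}$ be the mixture of the $L_{i,h}$ with $h\in S_{\kappa,i}$. Define the product nodes
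\[
V_0:=\prod_iU_i\qquad\text{and}\qquad V_\kappa:=\prod_{i\in I_\kappa}U_{\kappa,i}\prod_{i\notin I_\kappa}U_i,
\]
and let $V$ be the mixture of the $m$ nodes $V_\kappa$. Finally, introduce features $G_1,\dots,G_d$ with coins $v_1,\dots,v_d$. The root is a sum node with children
\[
[C=1]\cdot V\cdot\prod_{k=1}^d[G_k=1]\qquad\text{and}\qquad[C=0]\cdot V_0\cdot\prod_{k=1}^dv_k.
\]
This is a fair PC. It has $2g\ell=O(m\rho\log m/b)$ switches and $O(m2^b)=O(m\rho)$ other sum nodes, which gives the bound on $n$. Since $2^b\le m$, it can be constructed in polynomial time.

From here on, the name of a node also denotes its value at $\ones$. Without perturbation, all $L_{i,h}$ are equal. Hence $V=V_0$ and $p(1,\ones)/p(0,\ones)=2^d$, so $\hat c=1$.

\emph{Unsatisfiable formulas.} Consider any perturbation with $\tau=1/4$. By Lemma~\ref{lem:balls}, all weights lie in $[1/4,3/4]$. In a mixture of at most $m$ nodes, each of them therefore has a coefficient in $[m^{-2},1]$. Let $\pi_i(h):=L_{i,h}/\sum_{h'}L_{i,h'}$, and let $\pi$ be the product of the $\pi_i$, which is a distribution over truth assignments. Then $U_{\kappa,i}/U_i\ge m^{-2}\pi_i(S_{\kappa,i})$, and so
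\[
\frac V{V_0}\ge m^{-2}\sum_\kappa\frac{V_\kappa}{V_0}\ge m^{-8}\sum_\kappa\pi(\kappa\text{ is false})\ge m^{-8},
\]
because every assignment falsifies some clause. As $(4/3)^3>2$, it follows that
\[
\frac{p'(1,\ones)}{p'(0,\ones)}\ge\frac13\Big(\frac43\Big)^dm^{-8}\ge\frac{m^2}3>1.
\]

\emph{Satisfiable formulas.} Let $(h_1^*,\dots,h_g^*)$ satisfy $\varphi$ and let $\tau:=1/(8\rho)$. We perturb only the switches, giving those of block $i$ the values that Lemma~\ref{lem:code} associates with $h_i^*$. Lemma~\ref{lem:balls} allows this. Since $\tau\ell/2\ge33\log m$,
\begin{equation}\label{eq:select}
L_{i,h}<m^{-33}L_{i,h_i^*}\quad\text{for all }h\ne h_i^*.
\end{equation}
We have $U_i\ge L_{i,h_i^*}/m$ and $U_{\kappa,i}\le L_{i,h_i^*}$. Every clause $\kappa$ moreover has a block $i\in I_\kappa$ with $h_i^*\notin S_{\kappa,i}$, and for that block $U_{\kappa,i}<m^{-33}L_{i,h_i^*}$. Hence $V_\kappa/V_0<m^{-30}$ for all $\kappa$, so $p'(1,\ones)/p'(0,\ones)=2^dV/V_0<1$.
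\end{proof}

So an approximation within $\rho$ decides whether $\varphi$ is satisfiable. Any formula can be brought to a suitable number of clauses by duplicating some of them. We can also increase $n$ at will, without affecting the two bounds on $R(\ones)$, by multiplying the root with coins for new features.

\begin{theorem}\label{th:lower}
Let $\gamma\in(0,1)$. The following holds for the robustness radius in fair PCs.
\begin{enumerate}
\item[(i)] Approximating it within $n^{1-\gamma}$ is NP-hard.
\item[(ii)] Under rETH, no randomized polynomial-time algorithm approximates it within a factor $o(n/\log n)$.
\item[(iii)] Under rETH, there is a $\beta_\gamma>0$ such that no randomized algorithm approximates it within $\rho(n)$ in time $2^{\beta_\gamma n/\rho(n)}$ times a polynomial in the input size. Here $\rho$ is any non-decreasing, polynomial-time computable integer function with $n^\gamma\le\rho(n)=o(n/\log n)$.
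\end{enumerate}
\end{theorem}
\begin{proof}
For (i), take $m\ge A$ and $\rho=m^k$ for an integer $k\ge2/\gamma$. Then $n\le m^{k+2}$, so $n^{1-\gamma}\le\rho$.

For (ii), fix a rational $\alpha>0$ and let $n:=2^{\lceil\alpha m\rceil}$ and $\rho:=\lfloor n/(Am)\rfloor$. For large $m$ we have $\rho\ge m$, so the PC of Theorem~\ref{th:reduction} can be padded to exactly $n$ sum nodes. Since $\rho\sim(\alpha/A)\,n/\log n$, a factor $o(n/\log n)$ is eventually below $\rho$. We could therefore decide $\varphi$ in time $2^{O(\alpha m)}$, with a constant that does not depend on $\alpha$. For small $\alpha$, this contradicts rETH.

For (iii), we may assume that $\gamma$ is rational. Let $n$ be the smallest integer with $n/\rho(n)\ge Am/\gamma$. Then $n\ge m$, so $\rho(n)\ge m^\gamma$, and the PC for $\rho(n)$ can again be padded to $n$ sum nodes. Minimality of $n$ and monotonicity of $\rho$ give $n/\rho(n)\le Am/\gamma+1$, and hence $\log n=o(m)$. With $\beta_\gamma:=\beta\gamma/(2A)$, we could decide $\varphi$ in time $2^{\beta m/2+o(m)}$.
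\end{proof}

In applications, robustness values mainly serve to decide which instances are rejected first. One might hope that a cheaper score produces roughly the same order. An argument of \citet{selman1979} lets us rule this out as well.

\begin{corollary}\label{cor:rank}
Let $\gamma\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no rational score that is computable in polynomial time from a fair PC and an instance is guaranteed to be smaller for $\ff$ than for $\ff'$ whenever $R(\ff')>n^{1-\gamma}R(\ff)$.
\end{corollary}
\begin{proof}
Given $\varphi$, let $\varphi_0$ and $\varphi_1$ be obtained by adding a unit clause that sets one variable to false or true. Apply Theorem~\ref{th:reduction} to both, with the same $m\ge3A$ and $\rho=m^k$, where $k\ge2/\gamma$. The two PCs have the same features. Multiply them by $[F_0=0]$ and $[F_0=1]$ for a new feature $F_0$, and join them with a sum node. The result is a fair PC with $n\le m^{k+2}$.

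Let $\ff^y$ be the instance with $F_0=y$ and all other features equal to one. Then $R(\ff^y)$ obeys the bounds of Theorem~\ref{th:reduction} for $\varphi_y$. If exactly one $\varphi_y$ is satisfiable, its instance thus has the lower score. So keeping a formula with the lowest score preserves satisfiability. Repeating this for every variable yields an assignment that satisfies $\varphi$ if any does.
\end{proof}

\section{Hierarchical Naive Bayes Classifiers}
Next, we extend the NBC. A \emph{hierarchical NBC} is a tree-shaped Bayesian network with the class as its root, the features as its leaves, and hidden variables in between \citep{zhang2004}.

With one hidden layer, robustness under $\varepsilon$-contamination with $\tau<1$ can still be checked in polynomial time. Indeed, $p'(\hat c,\ff)/p'(c,\ff)$ is a prior ratio times one factor for each child of the root, and these factors can be minimized separately. Each has the form $\sum_hp'(h|\hat c)\lambda(h)/\sum_hp'(h|c)\lambda(h)$, where the likelihoods $\lambda(h)$ range over independent intervals. It therefore suffices to solve a linear-fractional program for every pair of vertices of the two balls involved. A second hidden layer changes the picture completely.

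\begin{theorem}\label{th:hnb}
For every $\gamma\in(0,1)$, it is NP-hard to approximate the robustness radius within $n^{1-\gamma}$ for hierarchical NBCs with two hidden layers. This holds with two classes, binary features, all local models perturbed, and all local probabilities at least $n^{-\gamma}$.
\end{theorem}

Our proof borrows the clause selector of \citet{park2004}, and the idea of \citet{maua2014} to steer hidden variables through imprecise observations.

\begin{proof}
Let $\varphi$ have $m$ clauses, each on exactly three distinct variables, and at most $3m$ variables. We may assume that $m$ is large. Let $\xi:=m^{-3}$ and $\ell:=m^a$ for an integer $a\ge6/\gamma$. The network has arcs
\[
C\to Z\to H_v\to F_{v,j},
\]
where $v$ ranges over the variables of $\varphi$ and $j\le\ell$. The variable $Z$ takes values in $\{0,\dots,m\}$, and all others are binary.

We first describe \emph{ideal} local models. Class $1$ has probability $m/(m+4)$. Given class $1$, $Z$ is uniform over the clauses $1,\dots,m$, and given class $0$ it is $0$. If $v$ occurs in clause $Z$, then $H_v$ takes the value that falsifies its literal, and otherwise $H_v$ is uniform. All feature models are uniform. The actual local models are mixtures of the ideal ones, with weight $1-\xi$, and uniform ones, with weight $\xi$.

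Now consider any positive feature models. Let $\lambda_v(y):=\prod_jp'(F_{v,j}=1|H_v=y)$, let $\pi_v(y):=\lambda_v(y)/(\lambda_v(0)+\lambda_v(1))$, and let $\Gamma:=\prod_v\frac12(\lambda_v(0)+\lambda_v(1))$. Then
\[
\frac{p'(c,\ones)}\Gamma=p'(c)\sum_zp'(z|c)\prod_v\Big(2\sum_yp'(H_v=y|z)\,\pi_v(y)\Big).
\]
For the ideal models of $C$, $Z$ and the $H_v$, all factors in the product equal one, except for at most three that lie in $[0,2]$. The product is $1$ for $z=0$ and $8\pi(z\text{ is false})$ otherwise, where $\pi$ is the product of the $\pi_v$. Changing the entries of these models by at most $2\xi$ changes each factor by at most $4\xi$, each product by $O(m\xi)$, and the whole expression by $O(m\xi)$. For all such changes,
\[
\frac{p'(1,\ones)-p'(0,\ones)}\Gamma=\frac8{m+4}\Big(\sigma-\frac12\Big)+O(m^{-2}),
\]
where $\sigma$ is the expected number of false clauses under $\pi$ and the implied constant is absolute. For large $m$, this is positive if $\sigma\ge1$ and negative if $\sigma\le1/4$.

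Without perturbation, $\sigma=m/8$, so $\hat c=1$. If $\varphi$ is unsatisfiable, then $\sigma\ge1$ for every $\pi$, so $R(\ones)\ge\xi$ by Lemma~\ref{lem:balls}. If $y^*$ satisfies $\varphi$, let $\tau:=m/\ell$, and set $p'(F_{v,j}=1|H_v=y)$ to $(1+\tau)/2$ for $y=y_v^*$ and to $(1-\tau)/2$ otherwise. Then $\pi_v(1-y_v^*)\le e^{-2m}$, so $\sigma\le me^{-2m}\le1/4$ and $R(\ones)\le m/\ell$.

The two bounds differ by a factor $m^{a-4}$. Since $m^a\le n\le m^{a+2}$, this exceeds $n^{1-\gamma}$, and all local probabilities are at least $\xi/(m+1)\ge m^{-5}\ge n^{-\gamma}$.
\end{proof}

\section{General Tractable Classifiers}
We now show that Theorem~\ref{th:lower} is tight, however complicated the tractable model is. The main tool is a positivity test for \emph{multi-affine} polynomials, which have degree at most one in each variable. We prove it in Appendix~\ref{app:test}.

\begin{theorem}\label{th:test}
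Let $P$ be a real multi-affine polynomial in $n$ variables with $P(0)=1$, and let $s\in(0,1/20]$ be rational. Let $T\ge\max\{4,e^{s^2n}\}$ be a power of two such that $|P(z)|\le e^T$ for all $z\in\mathbb C^n$ with $\|z\|_\infty\le1$. There is a randomized test that, with probability at least $1-1/T$,
\begin{enumerate}
\item[(a)] accepts if $P>0$ on $[-1,1]^n$;
\item[(b)] rejects if $P(x^*)\le0$ for some $x^*\in[-s^2,s^2]^n$.
\end{enumerate}
It only accesses $P$ through its values at rational points of $[-1,1]^n$. Its running time is polynomial in $n$, $T$, and the bit lengths of $s$ and of these values.
\end{theorem}

\begin{theorem}\label{th:upper}
Consider a tractable family of classifiers. Given a classifier whose local probabilities are at least $\eta$, an instance and a number $\rho\ge3200/\eta^2$, a randomized algorithm approximates the robustness radius within $\rho$ in time $2^{O(n/(\eta^2\rho))}$ times a polynomial in the input size. Apart from the local models, it only uses inference calls.
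\end{theorem}
\begin{proof}
Single out one outcome of each local model. A vector $x\in[-1,1]^n$ defines new local models as follows: add $\eta^2x_{j,\omega}$ to $q_j(\omega)$ for all other outcomes $\omega$, and let the special outcome absorb the difference. As $|\Omega_j|\le1/\eta$, we have
\begin{equation}\label{eq:cube}
|q_j'-q_j|\le\eta\|x\|_\infty\le\|x\|_\infty\, q_j,
\end{equation}
so these are indeed mass functions. For $c\ne\hat c$, the margin $M_c(x):=p'(\hat c,\ff)-p'(c,\ff)$ is a multi-affine polynomial with $|M_c|\le1$ on $[-1,1]^n$. Its coefficients are signed averages of its values on $\{-1,1\}^n$, so they lie in $[-1,1]$. So do its partial derivatives on the cube.

Let $R_\infty$ be the smallest $\|x\|_\infty\le1$ for which some $M_c(x)\le0$, or $1$ if there is no such $x$. Equation~\eqref{eq:cube} and the two parts of Lemma~\ref{lem:balls} give
\[
\eta^2R_\infty\le R(\ff)\le R_\infty.
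\]

Let $\mu:=\min_cM_c(0)$. If $\mu=0$, we return $0$. Otherwise, all margins are positive for $\|x\|_\infty<\mu/n$. Consider the scales $a=1,\frac12,\frac14,\dots$ up to the first one below $\mu/n$, and let $J$ be their number. Choose powers of two $s$ and $T$, the latter as small as possible up to a constant factor, such that
\[
\frac2{\eta^2\rho}\le s^2\le\frac8{\eta^2\rho}\qquad\text{and}\qquad T\ge\max\big\{4,\ e^{s^2n},\ n+\log(1/\mu),\ 3|\Classes|J\big\}.
\]
Then $s\le1/20$, and the polynomials $P(x):=M_c(ax)/M_c(0)$ are bounded by $2^n/\mu\le e^T$ for complex $\|x\|_\infty\le1$. We apply Theorem~\ref{th:test} to all of them. With probability at least $2/3$, no test violates (a) or (b), which we now assume.

Let $a$ be the largest scale at which the tests accept for all $c$; the last scale is such a scale. By (b), $R_\infty\ge s^2a$. We also have $R_\infty\le2a$, which is trivial if $a=1$ and otherwise follows from (a) at scale $2a$. We return $2a$, which satisfies
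\[
R(\ff)\le2a\le\frac{2R(\ff)}{\eta^2s^2}\le\rho R(\ff).
\]
The time bound holds because $\log(1/\mu)$ is polynomial in the input size.
\end{proof}

Taking $\rho$ of order $n/(\eta^2\log n)$ gives a polynomial running time. Consequently, under rETH, the best polynomial-time factor for PCs with fixed $\eta\le1/2$ is $\Theta(n/\log n)$. Likewise, the factors in Theorem~\ref{th:lower}(iii) take time $2^{\Theta(n/\rho)}$, up to a polynomial. For the networks of Theorem~\ref{th:hnb} we obtain a factor $O(n^{1+2\gamma})$, so there too the exponent one cannot be raised.

An algorithm is \emph{black-box} if, like ours, it only sees the local models, the instance and the answers to its inference calls. We charge it for writing these calls and reading the answers. For such algorithms, no complexity assumption is needed, and small factors are covered too.

\begin{theorem}\label{th:blackbox}
Let $\rho\ge1$ and let $n$ be even. A randomized black-box algorithm that approximates the robustness radius within $\rho$, for all multi-affine classifiers with $n$ local models equal to $(1/2,1/2)$, needs $\Omega(e^{n/(32\rho)})$ steps in the worst case. This holds even if the answer to a call of $B$ bits has $O(B)$ bits.
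\end{theorem}

We simulate the algorithm by a communication protocol, as \citet{aaronson2009} do for algebraic queries. We use the following result of \citet{razborov1992}. Suppose that two players hold $x,y\in\{0,1\}^N$, and that $x_h=y_h=1$ for at most one $h$. Then a randomized protocol needs $\Omega(N)$ bits to decide whether such an $h$ exists.

\begin{proof}
Let $\ell:=n/2$ and $N:=\lfloor\frac14e^{\ell/(16\rho)}\rfloor$. We may assume that $N\ge3$. By Lemma~\ref{lem:code}, we can index $x$ and $y$ by the words $h$ of a code of length $\ell$. Take $\ell$ binary features, with uniform local models $q_{j,0}$ and $q_{j,1}$ for the $j$-th one, and let
\[
p'(c,\ff):=\frac1N\sum_hw_h(c)\prod_{j=1}^\ell q'_{j,h_j}(f_j),\qquad w_h(0):=1-w_h(1):=\frac{1+2x_h+2y_h}8.
\]
With $\lambda(h):=\prod_jq'_{j,h_j}(1)$, we get
\[
p'(1,\ones)-p'(0,\ones)=\frac1{4N}\sum_h(3-2x_h-2y_h)\lambda(h).
\]
At most one coefficient is $-1$ and the others are $1$ or $3$, so $\hat c=1$. If none is $-1$, then $R(\ones)\ge1/4$. If the coefficient of $h^*$ is $-1$, apply Lemma~\ref{lem:code} with $\tau=1/(8\rho)$. The sum is then at most $\lambda(h^*)(3Ne^{-\ell/(16\rho)}-1)<0$, so $R(\ones)\le1/(8\rho)$. The algorithm thus distinguishes the two cases.

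The players run it with shared random bits. To answer a call of $B\ge n$ bits, one sends $\sum_hx_h\prod_jq'_{j,h_j}(f_j)$ and the other sends the same sum for $y$. These numbers are at most $2^n$, and the product of the denominators in the call is a common denominator for them. They, and the answer, therefore take $O(B)$ bits. Hence the calls must have total length $\Omega(N)$.
\end{proof}

On these classifiers, the algorithm of Theorem~\ref{th:upper} takes $2^{O(n/\rho)}n^{O(1)}$ steps once $\rho$ exceeds a constant, so the two bounds match. Lastly, its dependence on $\eta$ cannot be removed.

\begin{proposition}
For PCs with arbitrary positive weights and every fixed integer $k\geq1$, it is NP-hard to approximate the robustness radius within $2^{n^k}$.
\end{proposition}
\begin{proof}
Take the PC of Theorem~\ref{th:reduction} for $\rho=2$, and let $\tau:=2^{-n^k}/8$ and $\zeta:=2\tau^4$. In every switch, give $[F=1]$ weight $\zeta$, and replace $[F=0]$ by a leaf with $p(F=1)=\zeta$. The switches still have equal values, and these stay positive under any perturbation. Nothing else about them was used for the prediction or for the unsatisfiable case.

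If $\varphi$ is satisfiable, raise the weight $\zeta$ to $\zeta+\tau^3$ in the switches that agree with the words $h_i^*$. This stays in $\Ball^\tau$ in all three cases, because $\tau^3\le\tau(1-\zeta)$ and $\tau^6\le\tau^2\zeta(1-\zeta)$. These switches now have a value of at least $\tau^3$, and the others of at most $4\tau^4$. Since $(4\tau)^{\ell/4}<m^{-33}$, Equation~\eqref{eq:select} holds, and so $R(\ones)\le\tau$.
\end{proof}

\section{Conclusion and Future Work}
We determined how far efficient RQ can be pushed if all we know is that inference is tractable and that the local probabilities are bounded away from zero. Under rETH, the answer is an approximation factor $\Theta(n/\log n)$ for $r_\varepsilon$ and $r_{\mathrm{TV}}$, and $\Theta(n^2/\log^2n)$ for $r_{\chi^2}$. Nearly all of this loss already occurs for an NBC with two hidden layers. Efficient methods for new model types will therefore have to rely on structural restrictions, as those for NBCs and GeFs do, or give up worst-case accuracy.

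The constants in our algorithm are far too large for practical use; its role is to show that the lower bounds are the right ones. It also does not return a perturbation that changes the prediction, and it would be interesting to know whether one can be found at the same cost. Another question is whether learned circuits, which need not resemble our constructions, allow for better guarantees.

\begin{thebibliography}{99}
\bibitem[Aaronson and Wigderson(2009)]{aaronson2009}
S.~Aaronson and A.~Wigderson. Algebrization: a new barrier in complexity theory. \emph{ACM Transactions on Computation Theory}, 1(1), 2009.

\bibitem[Correia et~al.(2020)]{correia2020}
A.~H.~C. Correia, R.~Peharz, and C.~de~Campos. Towards robust classification with deep generative forests. arXiv:2007.05721, 2020.

\bibitem[De~Bock et~al.(2014)]{debock2014}
J.~De~Bock, C.~P. de~Campos, and A.~Antonucci. Global sensitivity analysis for MAP inference in graphical models. In \emph{NIPS}, 2014.

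\bibitem[Detavernier and De~Bock(2025)]{detavernier2025}
A.~Detavernier and J.~De~Bock. Robustness quantification: a new method for assessing the reliability of the predictions of a classifier. In \emph{ISIPTA}, 2025.

\bibitem[Detavernier and De~Bock(2026)]{detavernier2026}
A.~Detavernier and J.~De~Bock. Local robustness quantification for naive Bayes classifiers and generative forests: a general approach. arXiv:2609.11366, 2026.

\bibitem[Fu(1997)]{fu1997}
M.~Fu. The real structured singular value is hardly approximable. \emph{IEEE Transactions on Automatic Control}, 42(9):1286--1288, 1997.

\bibitem[Gilbert(1952)]{gilbert1952}
E.~N. Gilbert. A comparison of signalling alphabets. \emph{Bell System Technical Journal}, 31:504--522, 1952.

\bibitem[Impagliazzo et~al.(2001)]{ipz2001}
R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63:512--530, 2001.

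\bibitem[Kwisthout and van~der Gaag(2008)]{kwisthout2008}
J.~Kwisthout and L.~C. van~der Gaag. The computational complexity of sensitivity analysis and parameter tuning. In \emph{UAI}, 2008.

\bibitem[Mau\'a et~al.(2014)]{maua2014}
D.~D. Mau\'a, C.~P. de~Campos, A.~Benavoli, and A.~Antonucci. Probabilistic inference in credal networks: new complexity results. \emph{Journal of Artificial Intelligence Research}, 50:603--637, 2014.

\bibitem[Mau\'a et~al.(2018)]{maua2018}
D.~D. Mau\'a, D.~Conaty, F.~G. Cozman, K.~Poppenhaeger, and C.~P. de~Campos. Robustifying sum-product networks. \emph{International Journal of Approximate Reasoning}, 101:163--180, 2018.

\bibitem[O'Donnell(2014)]{odonnell2014}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Park and Darwiche(2004)]{park2004}
J.~D. Park and A.~Darwiche. Complexity results and approximation strategies for MAP explanations. \emph{Journal of Artificial Intelligence Research}, 21:101--133, 2004.

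\bibitem[Razborov(1992)]{razborov1992}
A.~A. Razborov. On the distributional complexity of disjointness. \emph{Theoretical Computer Science}, 106:385--390, 1992.

\bibitem[Selman(1979)]{selman1979}
A.~L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. \emph{Mathematical Systems Theory}, 13:55--65, 1979.

\bibitem[Wijk et~al.(2022)]{wijk2022}
H.~Wijk, B.~Wang, and M.~Kwiatkowska. Robustness guarantees for credal Bayesian networks via constraint relaxation over probabilistic circuits. arXiv:2205.05793, 2022.

\bibitem[Zhang et~al.(2004)]{zhang2004}
N.~L. Zhang, T.~D. Nielsen, and F.~V. Jensen. Latent variable discovery in classification models. \emph{Artificial Intelligence in Medicine}, 30:283--299, 2004.
\end{thebibliography}

\appendix
\section{Testing Positivity of Multi-Affine Polynomials}\label{app:test}
The test samples at scale $s$, the geometric mean of the two scales that it must tell apart. At this scale, a positive polynomial is rarely very large or very small, while shifting the mean of the sample to $x^*$ only costs a power of $T$. A first stage uses complex samples to check that $P$ has a good low-degree approximation near the origin. A second stage looks for negative values of that approximation.

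We need a version of Bonami's lemma and its standard consequence for one-sided probabilities; see \citet[Chapters 9 and 10]{odonnell2014}. We include the proof to fix the constants.

\begin{lemma}\label{lem:bonami}
Let $\xi_1,\dots,\xi_n$ be independent, with mean zero, variance one and $|\xi_j|\le2$. Let $f$ be a multi-affine polynomial in them of degree at most $K$, with $\sigma^2:=E(f^2)>0$. If $E(f)\le5^{-K}\sigma/3$, then $\Pr(f<0)\ge25^{-K}/9$.
\end{lemma}
\begin{proof}
We first show by induction on $n$ that $E(f^4)\le25^KE(f^2)^2$ for every multi-affine $f$ of degree at most $K$. This is clear for constants. Write $f=u+\xi_nv$, where $u$ and $v$ do not involve $\xi_n$ and have degree at most $K$ and $K-1$. Using $|E(\xi_n^3)|\le2$, $E(\xi_n^4)\le4$ and $8|uv^3|\le4u^2v^2+4v^4$, we find
\[
E(f^4)\le E(u^4)+10E(u^2v^2)+8E(v^4)\le25^K\big(E(u^2)+E(v^2)\big)^2=25^KE(f^2)^2,
\]
where the second step uses the Cauchy--Schwarz inequality and the induction hypothesis.

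H\"older's inequality now gives $E|f|\ge\sigma^3/E(f^4)^{1/2}\ge5^{-K}\sigma$. The negative part of $f$ therefore has mean $(E|f|-E(f))/2\ge5^{-K}\sigma/3$. By Cauchy--Schwarz, this mean is at most $\sigma\Pr(f<0)^{1/2}$.
\end{proof}

\begin{proof}\textbf{of Theorem~\ref{th:test}}
Let $\Lambda:=2^{22}$ and $K:=\Lambda\log T$, so that $2^K=T^\Lambda$. Write $P(x)=\sum_SP_S\prod_{j\in S}x_j$, and let $Q$ consist of the terms with $|S|\le K$. The test has two stages, and accepts if neither of them rejects.
\begin{enumerate}
\item Draw $T^{270}$ points $z$ with independent coordinates that are uniform on the circle $|z_j|=s$. Compute each $P(z)$ up to an error of one. Reject if some computed value has modulus at least $2T^{140}$.
\item Draw $2^{10K}$ uniform points $x\in\{-s,s\}^n$. Reject if some $Q(x)\le0$.
\end{enumerate}

\emph{Implementation.} As $P$ is affine in each variable, its partial derivatives are bounded by $e^T$ for $\|z\|_\infty\le1$. In the first stage, it thus suffices to evaluate $P$ at a point $u+iv$ with rational $u$ and $v$ whose coordinates are within $e^{-T}/n$ of those of $z$. This takes $O(T+\log n)$ random bits per coordinate. We obtain $P(u+iv)$ by interpolating $t\mapsto P(u+tv)$ from $n+1$ rational points in $[-1,1]$. Similarly, we obtain $Q(x)$ by interpolating $t\mapsto P(tx)$. All evaluations are in $[-1,1]^n$, and the time bound follows.

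\emph{Case (a).} We have
\[
P(x)=\sum_{y\in\{-1,1\}^n}2^{-n}P(y)\prod_j(1+y_jx_j),
\]
where the weights $2^{-n}P(y)$ are positive and sum to $P(0)=1$. In particular, $|P_S|\le1$ for all $S$.

In the first stage, the monomials are orthogonal, so $E|P(z)|^2\le(1+s^2)^n\le T$. A rejection requires some $|P(z)|\ge T^{140}$. By Markov's inequality, this has probability at most $T^{270}\cdot T\cdot T^{-280}=T^{-9}$.

In the second stage, Jensen's inequality and orthogonality respectively give
\[
E(P^{-2})\le\Big(\frac{1+s^2}{(1-s^2)^2}\Big)^n\le T^5
\]
and
\[
E\big((P-Q)^2\big)\le\sum_{k>K}\binom nks^{2k}\le\Lambda^{-K}(1+\Lambda s^2)^n\le2^{-22K}T^\Lambda.
\]
If $Q(x)\le0$, then $|P(x)-Q(x)|/P(x)\ge1$. By Markov's inequality and Cauchy--Schwarz, this has probability at most $2^{-11K}T^{(\Lambda+5)/2}$. The second stage thus rejects with probability at most $2^{-K}T^{(\Lambda+5)/2}\le T^{-9}$. Since $2T^{-9}\le1/T$, this proves (a).

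\emph{Case (b), large values.} Suppose first that $|P(w)|>T^{142}$ for some $w\in\mathbb C^n$ with $\|w\|_\infty\le10s^2$. For $z$ as in the first stage, consider the product of Poisson kernels
\[
D(z):=\prod_j\frac{s^2-|w_j|^2}{|z_j-w_j|^2}.
\]
It has mean one. With $t_j:=|w_j|/s\le10s\le1/2$, its second moment is
\[
E(D^2)=\prod_j\frac{1+t_j^2}{1-t_j^2}\le\exp\Big(\frac83\sum_jt_j^2\Big)\le T^{267}.
\]
The function $\ln|P|$ is subharmonic in each variable, so $\ln|P(w)|\le E(D\ln|P(z)|)$. Let $G$ be the event that $|P(z)|\ge T^{141}$. Since $\ln|P(z)|\le T$ always holds,
\[
142\ln T\le141\ln T+T\,E(D\,\mathbb I_G).
\]
Hence $E(D\,\mathbb I_G)\ge1/T$, and Cauchy--Schwarz gives $\Pr(G)\ge T^{-269}$. Any sample in $G$ causes a rejection, so the first stage fails to reject with probability at most $e^{-T}\le1/T$.

\emph{Case (b), no large values.} Now suppose that $|P(w)|\le T^{142}$ for all such $w$. Cauchy's estimate for $t\mapsto P(tx^*)$ on $|t|\le10$ bounds the degree-$k$ part of $P$ at $x^*$ by $T^{142}10^{-k}$. As $P(x^*)\le0$ and $2^K\ge T^{143}$,
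\begin{equation}\label{eq:mean}
Q(x^*)\le T^{142}\,10^{-K}/9\le5^{-K}/(9T).
\end{equation}

Let $E$ and $\Pr$ refer to the uniform distribution on $\{-s,s\}^n$. Let $\nu$ be the product distribution on this set with mean $x^*$. With $b_j:=x_j^*/s\in[-s,s]$, its density is $W(x)=\prod_j(1+b_jx_j/s)$, and
\[
E(W^2)=\prod_j(1+b_j^2)\le T,\qquad E_\nu(W^{-2})=E(W^{-1})=\prod_j(1-b_j^2)^{-1}\le T^2.
\]
Let $\sigma^2:=E_\nu(Q^2)$. Since $Q$ is multi-affine, $E_\nu(Q)=Q(x^*)$ and
\[
1=Q(0)=E(Q)=E_\nu(Q/W)\le\sigma T.
\]
Together with Equation~\eqref{eq:mean}, this yields $E_\nu(Q)\le5^{-K}\sigma/9$.

Under $\nu$, the standardized coordinates $(x_j/s-b_j)/\sqrt{1-b_j^2}$ are bounded by two, and $Q$ is a multi-affine polynomial of degree at most $K$ in them. Lemma~\ref{lem:bonami} therefore gives $\nu(Q<0)\ge25^{-K}/9$. By Cauchy--Schwarz once more,
\[
\Pr(Q<0)\ge\frac{\nu(Q<0)^2}{E(W^2)}\ge\frac{625^{-K}}{81T}\ge2^{-10K}\,T,
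\]
where the last step uses $(1024/625)^K\ge2^{K/2}\ge81T^2$. So the second stage fails to reject with probability at most $e^{-T}\le1/T$, which completes the proof.
\end{proof}

\end{document}
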